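\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Hs}{\mathcal{H}^{(s)}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{The Littlestone Dimension of Similarity Hypothesis Spaces:\\ Sharp Constants for Every Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hypothesis that sorts patterns into $K$ classes also says which pairs of patterns share a class. In this way a hypothesis space $\cH$ induces a \emph{similarity hypothesis space} $\Hs$ on pairs. Let $L$ denote the Littlestone dimension, that is, the optimal online mistake bound. For every $K\ge2$ we determine the least constant $\lambda_K$ such that $L(\Hs)\le\lambda_KL(\cH)$ for all $\cH$. We find that $\lambda_2\approx4.4035$ and $\lambda_K=\log_2K+\log_2\log_2K+O(1)$. The main contribution is a construction of hypothesis spaces that attain these constants asymptotically.
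\end{abstract}

\section{Introduction}
A teacher may name the class of each pattern, or may only tell us whether two patterns belong together. The second kind of feedback is weaker, and we would like to know by how much. For two classes, Herbster, Rubenstein and Townsend~\cite{HRT15} proved that passing from class labels to similarity labels multiplies the VC-dimension by at most $4.55$. They showed that for sparse vectors it doubles, and conjectured that doubling is the worst case.

Their theorem was modelled on one about online learning~\cite{GHP13}, and here we settle the question of the best constant in that setting. An online learner sees patterns in an order chosen by an adversary and must predict each label before it is revealed. The number of mistakes that the adversary can force is the \emph{Littlestone dimension} of the hypothesis space~\cite{Lit88}. Theorem~\ref{thm:bounds} shows that with $K$ classes, similarity labels multiply this number by at most an explicit constant $\lambda_K$. Theorem~\ref{thm:sharp}, our main result, shows that no smaller constant is valid, for any $K$. In particular the factor for two classes can be brought a little below $4.55$, to about $4.4035$, and no further. We do not determine the best constant for the VC-dimension; Section~\ref{sec:disc} explains how the two problems differ.

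\subsection*{Related work}
The closest result is due to Gentile, Herbster and Pasteris~\cite[Theorem~1]{GHP13}. They convert a class predictor into a similarity predictor at the price of a factor $5\log_2K$ in the mistake bound, and show that the order $\log K$ is necessary. For $K=2$ the best earlier lower bound we know of is the factor $2$ given by the sparse vectors of~\cite{HRT15}. The constants compare as follows.
\[
\begin{array}{c|cccc}
K&2&3&4&8\\ \hline
5\log_2K&5&7.92&10&15\\
\lambda_K&4.40&5.61&6.32&7.78
\end{array}
\]
The effect of other operations on the Littlestone dimension has been studied up to constant factors; see~\cite{GGKM21} for Boolean combinations and~\cite{BGS21} for binary restrictions of multiclass spaces.

Our upper bound follows the weighted majority approach of~\cite{LW94,AL99,GHP13}, with a careful count of the ways in which a prediction can be wrong. The number $4.4035$ has arisen from such arguments before, in mistake bounds for noisy sequences~\cite{CFHW96}. Our lower bound uses two standard kinds of random code, covering codes~\cite{Ber71} and codes that are list decodable from erasures~\cite{Gur03}. It also borrows an idea of Gossner, Hern\'andez and Neyman~\cite{GHN06} from repeated games: the errors made in one stretch of play can announce the codeword for the next. In their game the announcement is always seen. Here an adversary may withhold any part of it, and the new step is to arrange that doing so gains the adversary almost nothing.

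\section{The Littlestone dimension of similarity hypothesis spaces}
Fix $K\ge2$ and the label set $\cY=\{0,\dots,K-1\}$. Logarithms are to base $2$ unless a base is shown, $[n]=\{1,\dots,n\}$, and $H$ is the binary entropy function. For $h\in\cY^X$ let $h^{(s)}(w,x)$ be $\sS$ (similar) if $h(w)=h(x)$ and $\sD$ (dissimilar) otherwise. For $\cH\subseteq\cY^X$ let $\Hs=\{h^{(s)}:h\in\cH\}$.

A \emph{mistake tree} for $\cH$ is a complete binary tree with a pattern at each internal node and two distinct labels on the edges leaving that node, such that every path from the root to a leaf agrees with some $h\in\cH$. The Littlestone dimension $L(\cH)$ is the largest depth of a mistake tree, with $L(\emptyset)=-1$. We use Littlestone's theorem (\cite{Lit88}; see~\cite{DSBS15} for $K>2$): for nonempty $\cH$, the least worst-case number of mistakes of a deterministic online learner, over sequences labelled by a member of $\cH$, equals $L(\cH)$.

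Put $q=2K-2$ and define
\begin{equation}\label{eq:lambda}
F(\beta)=\frac{1-Kq\beta^2}{2-(K+q)\beta},\qquad
\lambda_K=\min_{0<\beta<1/q}\ \frac{\log(1/\beta)}{\log(1/F(\beta))}\,.
\end{equation}
We abbreviate $A=K\beta$ and $B=q\beta$, so that $0<A\le B<1$ and
\[
F=\frac{1-AB}{2-A-B}=1-\frac{(1-A)(1-B)}{(1-A)+(1-B)}\in(0,1).
\]
The quotient in~\eqref{eq:lambda} tends to infinity at both ends of the interval, so the minimum is attained.\footnote{For its growth in $K$, note that $(1+B/2)/2\le F\le(1+B)/2$. Taking $B=1/\log q$ gives $\lambda_K\le\log q+\log\log q+O(1)$ as $K\to\infty$. For every $B$ the quotient is at least $(1+B/2)\log(q/B)\ge\log q+\log(1/B)+(B/2)\log q\ge\log q+\log\log q-O(1)$.} From now on, constants in $O(\cdot)$ may depend on $K$. Our two theorems are the following.

\begin{theorem}\label{thm:bounds}
Every nonempty $\cH\subseteq\cY^X$ of finite Littlestone dimension satisfies
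\[
L(\cH)-(K-1)\le L(\Hs)\le\lambda_KL(\cH).
\]
\end{theorem}

\begin{theorem}\label{thm:sharp}
For every $n\ge2$ there are a finite set $X$ and a space $\cH\subseteq\cY^X$ with
\[
L(\cH)\le n\qquad\text{and}\qquad L(\Hs)\ge\lambda_Kn-O(n^{3/4}\log n).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
The first inequality appears in~\cite{GHP13} with $K$ in place of $K-1$. Let $\cA$ be an optimal learner for $\Hs$, and keep one representative pattern for each label seen so far. Given $x$, consult the current predictions of $\cA$ on $x$ paired with each representative. If one of them is $\sS$, predict that representative's label. Otherwise predict an unseen label, or any label if all have been seen. After a mistake, if one of the consulted predictions was wrong, feed that pair with its true label to $\cA$. This happens at most $L(\Hs)$ times. If none was wrong, the true and predicted labels were distinct and both unseen. This happens at most $K-1$ times.

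For the second inequality, consider a nonempty $V\subseteq\cH$ and a pair $(w,x)$. Call a subset of $V$ \emph{smaller} if its Littlestone dimension is less than $L(V)$. By the definition of $L$, there is a label $k_w$ such that $\{h\in V:h(w)=k\}$ is smaller for all $k\ne k_w$. Define $k_x$ likewise. If $k_w=k_x$, say that $V$ \emph{votes $\sS$}. Then every $h\in V$ with $h(w)\ne h(x)$ departs from this common label at $w$ or at $x$, so these hypotheses are covered by $q$ smaller sets. If $k_w\ne k_x$, say that $V$ \emph{votes $\sD$}. Then the hypotheses with $h(w)=h(x)$ are covered by the $K$ smaller sets $\{h\in V:h(w)=h(x)=k\}$.

Now walk down a mistake tree for $\Hs$ of depth $M$, keeping a list of nonempty sets that covers all hypotheses consistent with the path. Start with the single set $\cH$, and give a set $V$ the weight $\beta^{-L(V)}\ge1$. On following an edge, keep the sets that voted for its label and replace each of the others by the nonempty smaller sets just described. If a share $\alpha$ of the weight votes $\sS$, the total weight is multiplied by at most $\alpha+(1-\alpha)A$ along the edge $\sS$, and by at most $\alpha B+1-\alpha$ along the edge $\sD$. Since
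\[
(1-B)\bigl(\alpha+(1-\alpha)A\bigr)+(1-A)\bigl(\alpha B+1-\alpha\bigr)=1-AB,
\]
one of these factors is at most $F(\beta)$, and we follow that edge. The list is nonempty at the leaf, so $\beta^{-L(\cH)}F(\beta)^M\ge1$. The best choice of $\beta$ gives $M\le\lambda_KL(\cH)$.
\end{proof}

To prove Theorem~\ref{thm:sharp} we build one hypothesis for each long word of similarity labels. We cut the word into epochs and approximate each epoch by a codeword, its \emph{key}. A learner who knows the key need only err where the approximation is wrong, and the class labels at those places are chosen to describe the next key. If the adversary withholds them, the learner enters the next epoch without its key and errs at other places too. We therefore make the labels at those other places describe the current key. Then nearly every mistake, wherever it occurs, brings the learner closer to identifying some key.

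We need two lemmas, which depend on a large integer $b$. The first supplies the approximation.

\begin{lemma}\label{lem:cover}
For all large $b$ there are positive integers $r_\sS\le r_\sD$ with $r_\sS+r_\sD=b/\lambda_K+O(1)$, and a set $C\subseteq\{\sS,\sD\}^b$ with $|C|\le b^{O(1)}K^{r_\sS}q^{r_\sD}$, with the following property. Every word in $\{\sS,\sD\}^b$ can be turned into a member of $C$ by changing at most $r_\sS$ of its letters $\sS$ and at most $r_\sD$ of its letters $\sD$.
\end{lemma}

\begin{proof}
Let $I(u,v,a,c)$ be the mutual information between the row and the column under the probability matrix $\left(\begin{smallmatrix}u&a\\c&v\end{smallmatrix}\right)$, whose entries are positive. Let $J(a,c)$ be its value when $u=v=(1-a-c)/2$. With $a$, $c$ and $u+v$ held fixed, the derivative of $I$ in $u$ is
\[
\log\frac{u}{(u+a)(u+c)}-\log\frac{v}{(v+a)(v+c)},
\]
which has the sign of $(v-u)(uv-ac)$. Moving $u$ and $v$ towards each other increases $uv$, so
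\begin{equation}\label{eq:IJ}
I(u,v,a,c)\le J(a,c)\qquad\text{whenever }uv>ac.
\end{equation}

Let $\beta$ attain the minimum in~\eqref{eq:lambda}. Put $G=(1-AB)(2-A-B)$ and choose
\[
a=\frac{A(1-B)^2}{G},\qquad c=\frac{B(1-A)^2}{G},\qquad u=v=\frac{(1-A)(1-B)}{G}.
\]
Then $a\le c$. Also $u+a=(1-B)/(2-A-B)$ and $u+c=(1-A)/(2-A-B)$, so the four entries sum to $1$. Differentiating $F$ gives $\beta F'/F=a+c$, while stationarity in~\eqref{eq:lambda} gives $\beta F'/F=1/\lambda_K$. Hence $a+c=1/\lambda_K$. The entries $u,v,a,c$, each divided by the product of its row sum and column sum, are $1/F$, $1/F$, $A/F$, $B/F$. Therefore
\begin{equation}\label{eq:J}
J(a,c)=\log\frac1F-(a+c)\log\frac1\beta+a\log K+c\log q=a\log K+c\log q.
\end{equation}
Set $r_\sS=\lceil ab\rceil$, $r_\sD=\lceil cb\rceil$ and $J'=J(r_\sS/b,r_\sD/b)\ge0$. As $J$ is smooth near $(a,c)$, we have $2^{bJ'}=O(K^{r_\sS}q^{r_\sD})$.

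Let $y$ have $n_\sS$ letters $\sS$ and $n_\sD$ letters $\sD$. We describe a random word $z$, with a distribution depending only on $(n_\sS,n_\sD)$, that is within the permitted changes of $y$ with probability at least $(b+1)^{-2}2^{-bJ'}$. If $y$ is constant, take $z=y$. Otherwise there are two cases.

If $r_\sS/n_\sS+r_\sD/n_\sD\ge1$, let the letters of $z$ be independent, each equal to $\sD$ with probability $\min(1,r_\sS/n_\sS)$. The two numbers of changes are independent, with means at most $r_\sS$ and $r_\sD$. By Markov's inequality each is within its limit with probability at least $1/(b+1)$.

If $r_\sS/n_\sS+r_\sD/n_\sD<1$, then $u'=(n_\sS-r_\sS)/b$ and $v'=(n_\sD-r_\sD)/b$ are positive and $u'v'>r_\sS r_\sD/b^2$. Take $z$ uniform among words with $n_\sS-r_\sS+r_\sD$ letters $\sS$. By the standard estimate $2^{nH(k/n)}/(n+1)\le\binom nk\le2^{nH(k/n)}$ and by~\eqref{eq:IJ}, the probability of exactly $r_\sS$ and $r_\sD$ changes is
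\[
\frac{\binom{n_\sS}{r_\sS}\binom{n_\sD}{r_\sD}}{\binom{b}{n_\sS-r_\sS+r_\sD}}
\ge\frac{2^{-bI(u',v',r_\sS/b,r_\sD/b)}}{(b+1)^2}\ge\frac{2^{-bJ'}}{(b+1)^2}.
\]

Form $C$ from $\lceil b(b+1)^22^{bJ'}\rceil$ independent samples of each of the $b+1$ distributions. The probability that some $y$ is left uncovered is at most $2^be^{-b}<1$.
\end{proof}

Put $\omega=\log_qK\le1$ and $\rho=\max(\log_q|C|,\ \omega r_\sS+r_\sD)$. Then
\begin{equation}\label{eq:rho}
r_\sS\le\omega r_\sS+r_\sD\le\rho\le\omega r_\sS+r_\sD+O(\log b).
\end{equation}
Let $N=b^2$ and $m=bN$. A \emph{key} is an element of $C^N$, regarded as a word of length $m$ made of $N$ blocks. The class labels of a pair will always be taken from one of the sets
\[
P_\sS=\{(k,k):k\in\cY\},\qquad P_\sD=\{(0,k),(k,0):k\in\cY\setminus\{0\}\},
\]
which have $K=q^\omega$ and $q$ elements. Suppose we are given functions $f_j:C^N\to P_\sS$ and $f'_j,g_j:C^N\to P_\sD$ for $j\in[m]$. A \emph{clue} about a key is one of its blocks, with weight $\rho$; or its value under some $f_j$, with weight $\omega$; or its value under some $f'_j$ or $g_j$, with weight $1$. A \emph{set of clues} specifies the first $r$ blocks, for some $0\le r\le N$, and the values of some of the $3m$ functions. The second lemma says that enough clues nearly determine the key, whichever clues they are.

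\begin{lemma}\label{lem:clues}
The functions can be chosen so that every set of clues of total weight at least $N\rho+b^2$ is satisfied by fewer than $8b$ keys.
\end{lemma}

\begin{proof}
Choose all function values independently and uniformly. Fix such a set of clues, with $r$ blocks and with function values of total weight $W$. At most $q^{(N-r)\rho}$ keys begin with the given blocks, and each independently has the given values with probability $q^{-W}$. So the probability that $8b$ keys satisfy the clues is at most $(q^{(N-r)\rho-W})^{8b}\le q^{-8b^3}=q^{-8m}$. There are at most $2^{m+1}(q+1)^{3m}\le q^{7m+1}$ sets of clues, and the union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For every large $b$ we construct $\cH$ with
\begin{equation}\label{eq:goal}
L(\Hs)\ge b^4\qquad\text{and}\qquad L(\cH)\le b^4/\lambda_K+O(b^3\log b).
\end{equation}
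The theorem follows by taking the largest $b$ for which the second bound is at most $n$; bounded $n$ is absorbed by the error term.

\medskip\noindent\emph{The hypothesis space.}
Cut a word $y\in\{\sS,\sD\}^{b^4}$ into $b$ \emph{epochs}, each made of $N$ blocks of length $b$. Fix a map $\{\sS,\sD\}^b\to C$ that makes only the changes permitted by Lemma~\ref{lem:cover}. Applying it to every block of epoch $i$ gives a key $z_i$. Let $z_{b+1}$ be an arbitrary fixed key.

For each word $p$ consisting of fewer than $b^3$ whole blocks, including the empty word, and each $t\in[b]$, the set $X$ contains a pair of new patterns $w_{p,t},x_{p,t}$. We define a hypothesis $h_y$ as follows. If $p$ is not a prefix of $y$, both patterns get the label $0$. If $p$ is a prefix of $y$, the pair stands for the $t$-th position in the block of $y$ that follows $p$. Say that this is position $j$ of epoch $i$. The labels then depend on the letters of $y$ and $z_i$ at this position, through the functions of Lemma~\ref{lem:clues}:
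\[
\begin{array}{cc|c|l}
y&z_i&\bigl(h_y(w_{p,t}),h_y(x_{p,t})\bigr)&\text{name of the pair}\\ \hline
\sS&\sS&(0,0)&\text{blank}\\
\sD&\sD&g_j(z_i)&\text{check}\\
\sS&\sD&f_j(z_{i+1})&\sS\text{-preview}\\
\sD&\sS&f'_j(z_{i+1})&\sD\text{-preview}
\end{array}
\]
We say that a check \emph{encodes} $z_i$ and that a preview encodes $z_{i+1}$. Each block has at most $r_\sS$ previews of the first kind and at most $r_\sD$ of the second. Let $\cH$ consist of all the $h_y$.

In every row of the table, the similarity label of the pair is the letter of $y$. Consider the tree which, after receiving the answers $p$, asks in turn for the $b$ pairs $(w_{p,t},x_{p,t})$. Its path $y$ agrees with $h_y^{(s)}$, so it is a mistake tree and $L(\Hs)\ge b^4$. It remains to give a learner for $\cH$ and count its mistakes.

\medskip\noindent\emph{What the learner knows.}
Let $h_y$ be the target. The learner remembers all labels, so we may assume that no pattern is presented twice. It holds a prefix $p$ of $y$ made of whole blocks, initially empty. The blocks of $p$ are \emph{closed}, and the next block of $y$ is \emph{open}. The patterns belonging to these blocks are those whose index is a prefix of $p$, so the learner can recognise them.

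In a closed block the learner knows the letters of $y$ and of the key, and hence the name of every pair. A check or preview in a closed block is \emph{exposed} if a nonzero label has been seen on it, or if it is an $\sS$-preview and any label has been seen on it. Both labels of an exposed pair are known.

The closed blocks of epoch $i$ and the exposed pairs encoding $z_i$ thus give a set of clues about $z_i$. Let $W_i$ be its total weight, and call $z_i$ \emph{hidden} while $W_i<N\rho+b^2$. By~\eqref{eq:rho} the previews of an epoch weigh at most $N\rho$ in total. Hence
\begin{equation}\label{eq:hidden}
z_{i+1}\text{ is hidden whenever the open block lies in epoch }i.
\end{equation}

Once $z_i$ is no longer hidden, the learner keeps a \emph{guess} $\hat z_i$, updated after each trial. This is the first key, in a fixed order, that agrees with $z_i$ on the closed blocks of epoch $i$ and reproduces every label seen so far on the closed pairs encoding $z_i$. The true key always qualifies. The set of qualifying keys only shrinks, and by Lemma~\ref{lem:clues} it has fewer than $8b$ members. So $\hat z_i$ is created or changed fewer than $8b$ times.

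\medskip\noindent\emph{How the learner predicts.}
\begin{enumerate}
\item[(R1)] If the pattern belongs to no closed or open block, predict $0$. If this is wrong, the index of the pattern is a prefix of $y$ longer than $p$, and it replaces $p$.
\item[(R2)] If the pattern is in a closed block and its pair is blank or exposed, predict the known label. For any other pair in a closed block, predict $0$ if the key it encodes is hidden, and otherwise compute the label from the guess for that key.
\item[(R3)] Suppose the pattern is in the open block, at position $j$ of epoch $i$. If $z_i$ is hidden, or if the $j$-th letter of $\hat z_i$ is $\sS$, predict $0$. Otherwise predict according to $g_j(\hat z_i)$, unless the other pattern of the pair has been seen with a label contradicting $g_j(\hat z_i)$. In that case predict the label of the other pattern.
\end{enumerate}

\noindent\emph{Exceptional mistakes.}
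Rule (R1) makes fewer than $b^3$ mistakes. A mistake made by a guess under (R2) changes that guess, so there are $O(b^2)$ of these. Call a block of epoch $i$ \emph{unsettled} if some trial that begins with this block open creates or changes $\hat z_i$, or if the block is still open when the sequence ends. (The trial that closes a block is one that begins with it open.) There are at most $8b^2+1$ unsettled blocks, and (R3) makes at most $2b$ mistakes in each. Altogether these three kinds of mistake number $O(b^3)$.

\medskip\noindent\emph{Charging the other mistakes to clues.}
Three cases remain.
\begin{enumerate}
\item[(i)] \emph{Rule (R2), with a hidden key.} The mistake reveals a nonzero label and so exposes a pair that was not exposed before. Charge it to the clue given by this pair.

\item[(ii)] \emph{Rule (R3), in a settled block of epoch $i$, with $z_i$ hidden throughout.} Every prediction is $0$. A pair with a mistake is therefore a check or a preview, and it becomes exposed when the block closes. Charge the first such mistake on a pair to the clue given by that pair. A second mistake can occur only on an $\sS$-preview, so the block has at most $r_\sS\le\rho$ second mistakes. Charge them to the block itself, which on closing becomes a clue about $z_i$ of weight $\rho$.

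\item[(iii)] \emph{Rule (R3), in a settled block of epoch $i$, with one guess $\hat z_i$ throughout.} This guess survives the closing of the block. So it agrees with $z_i$ on the block and reproduces all labels seen on its checks, and there are no mistakes on blanks or checks. On a $\sD$-preview the predictions are $0$, and only the nonzero label causes a mistake. On an $\sS$-preview, a mistake on the first pattern presented makes the learner copy its label to the second, which is correct. Thus each preview has at most one mistake, and if it has one it becomes exposed when the block closes. Charge the mistake to the clue given by that pair.
\end{enumerate}
A pair charged in (ii) or (iii) is exposed from the moment its block closes, so no pair is charged twice. Each clue therefore receives a charge of at most its weight, except that an $\sS$-preview may receive $1$ instead of $\omega$. At most $Nr_\sS$ such previews encode any one key.

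Fix $i\in[b+1]$. Every mistake charged to a clue about $z_i$ is made while $z_i$ is hidden. This follows from~\eqref{eq:hidden} for the previews in (ii) and (iii), and holds by definition in the other cases. Consider the last trial that begins with $z_i$ hidden. At its start $W_i<N\rho+b^2$. Set aside the mistake of this trial, if any, and the mistakes of (R3) in the block then open, at most $2b+1$ in all. Every other mistake charged to a clue about $z_i$ is charged to a clue already counted in $W_i$. By~\eqref{eq:rho}, the total charge for $z_i$ is at most
\[
N\rho+b^2+(1-\omega)Nr_\sS+2b+1=N(r_\sS+r_\sD)+O(b^2\log b)=\frac{b^3}{\lambda_K}+O(b^2\log b).
\]
Summing over the $b+1$ keys and adding the exceptional mistakes gives~\eqref{eq:goal}.
\end{proof}

\section{Discussion}\label{sec:disc}
The mistake tree in Theorem~\ref{thm:sharp} is adaptive: the pairs it asks about depend on the earlier answers. One may ask how much is possible with a fixed set of pairs. Take $K=2$, and write $d(\cdot)$ for the VC-dimension, the size of the largest set on which every labelling occurs. Then $d\le L$, and the question is how large $d(\Hs)/L(\cH)$ can be. Combining the sparse vectors of~\cite{HRT15} with a covering code already gives more than $2$.

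\begin{example}\label{ex:fixed}
For every positive multiple $M$ of $3$ there is a two-class space $\cH$ with $d(\Hs)\ge M$ and $L(\cH)\le M\log(4/3)+O(\log M)$.
\end{example}

\begin{proof}
With positive probability, a set $C$ of $\lceil M2^M/\binom{M}{M/3}\rceil$ random words has every word of $\{0,1\}^M$ within Hamming distance $M/3$. Let a hypothesis label $w_1,\dots,w_M$ by any word of $C$, and label $x_1,\dots,x_M$ by any word with at most $M/3$ ones. Then every similarity labelling of the pairs $(w_j,x_j)$ occurs. A learner that takes a majority vote of the consistent codewords on the $w_j$, and predicts $0$ on each new $x_j$, makes at most $\log|C|+M/3$ mistakes. Finally $1-H(1/3)+1/3=\log(4/3)$.
\end{proof}

Since $1/\log(4/3)>2.40$ and $d(\cH)\le L(\cH)$, these spaces also exceed the factor two conjectured in~\cite{HRT15}. However, no fixed set of pairs can prove Theorem~\ref{thm:sharp}.

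\begin{proposition}\label{prop:fixed}
Every nonempty two-class space satisfies $d(\Hs)\le4.37\,L(\cH)$.
\end{proposition}

\begin{proof}
Suppose that $L(\cH)$ is finite and that every labelling $y$ of some $M\ge1$ pairs is induced by a hypothesis $h_y\in\cH$. Choose $y$ uniformly, and independently choose a uniform ordering $\pi$ of the pairs. Let $\cA$ be an optimal learner for $\cH$. At step $j$, consult its current predictions for the two patterns of pair $\pi_j$. If they give the right similarity label, record $R_j=0$ and do not update $\cA$. Otherwise exactly one of them disagrees with $h_y$. Record which one as $R_j\in\{1,2\}$, and feed that example to $\cA$.

Put $\epsilon_j=\Pr(R_j\ne0)$ and $\phi(\epsilon)=H(\epsilon)+\epsilon$. Every example fed to $\cA$ is a mistake, so $\sum_j\epsilon_j\le L(\cH)$. Given $\pi$, the records determine the run of $\cA$ and hence $y$. Writing $\Ent$ for Shannon entropy, we get
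\begin{equation}\label{eq:ent}
M\le\sum_j\Ent(R_j)\le\sum_j\phi(\epsilon_j).
\end{equation}

Let $0\le i\le M/10$ and $Z=(\pi_1,\dots,\pi_i,R_1,\dots,R_i)$. Then $\Ent(y\mid Z)\ge M-i\log3$, and $Z$ determines $y$ on the first $i$ pairs. Given $Z$, the next pair is uniform among the remaining ones and independent of $y$. Its predicted label is a function of $(Z,\pi_{i+1})$. Fano's inequality and subadditivity give
\[
H(\epsilon_{i+1})\ge\Ent(y_{\pi_{i+1}}\mid Z,\pi_{i+1})\ge\frac{M-i\log3}{M-i}\ge\frac{10-\log3}{9}>H(0.35).
\]
So $\epsilon_j\ge0.35$ for at least $M/10$ values of $j$.

For $K=2$, equation~\eqref{eq:J} says that $\epsilon_*=1/\lambda_2=0.22709\ldots$ satisfies $\phi(\epsilon_*)=1$. The concave function $\phi$ lies below its tangent at $\epsilon_*$, which has slope $s=2.767\ldots$. The gap exceeds $0.055$ at $\epsilon=0.35$, and hence for all $\epsilon\ge0.35$. Now~\eqref{eq:ent} yields $M\le M+s(L(\cH)-\epsilon_*M)-0.0055M$. Thus $L(\cH)\ge0.229M\ge M/4.37$.
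\end{proof}

The first inequality of Theorem~\ref{thm:bounds} is also best possible for every $K$. Take $K+n$ patterns, label the first $K$ by any bijection onto $\cY$, and let each of the others copy the label of either the first or the second pattern. Then $L(\cH)\ge K-1+n$, whereas $|\Hs|=2^n$ and so $L(\Hs)\le n$. Neither constant in Theorem~\ref{thm:bounds} can therefore be improved. We leave open the supremum of $d(\Hs)/L(\cH)$ for two classes, which by Example~\ref{ex:fixed} and Proposition~\ref{prop:fixed} lies between $2.40$ and $4.37$.

\end{document}
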